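# When Independence Forces Proper Conditionals in a Dempster-Shafer Belief Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Dempster-Shafer belief network defined by conditional independence, the conditionals at the nodes may have negative masses. We show that independence itself can rule this out. For any belief function on a finite frame whose marginal on the conditioning variables is non-dogmatic, we give a necessary and sufficient condition for every conditionally independent extension to have a non-negative conditional. For networks of full support, in which every set permitted by the directed acyclic graph (dag) is focal, the condition becomes an exact graphical criterion, valid for all dags. On a polytree or layered dag with vacuous roots, it follows that every network of full support is generated by independent random mechanisms with uniquely determined laws. For a class containing polytrees, layered dags and decomposable dags, we show that the networks of full support form a smooth manifold and compute its dimension. A four-node example shows that smoothness fails in general.

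**Keywords:** Dempster-Shafer belief network; conditional independence; negative masses; causal mechanisms; degrees of freedom.

## 1. Introduction

A Bayesian network can be read in two ways: as a list of conditional independences, or as a recipe for generating each variable from its parents. Because the readings agree, a graph found by independence tests can serve as a generative model.

Kłopotek [1] carried the first reading over to the Dempster-Shafer (DS) theory and gave principles for recovering the dag from set-valued data. The second reading was lost in the transfer. His conditionals come from inverting Dempster's rule, and they may have negative masses. Such a conditional describes neither a body of evidence nor a random mechanism, and combining several of them need not give a belief function. It has therefore been unclear which belief functions a given dag represents.

We show that the second reading can be derived from the first, at nodes which can be recognized in the graph. Take the dag $X\to Z\leftarrow Y$, $Z\to T$. A negative mass in the conditional of $T$ must sit on a set that excludes some values of $Z$. If the joint belief has enough focal sets, excluding these values ties $X$ to $Y$ and produces sets forbidden by their independence. We prove that such terms cannot cancel. So the conditional of $T$ has no negative masses.

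Section 2 fixes the definitions and Section 3 reviews earlier work. Section 4 treats a single independence statement (Theorem 1). Section 5 introduces networks of full support. Section 6 contains the main result, the exact criterion for such networks on an arbitrary dag (Theorem 2). Section 7 describes the whole model for a broad class of dags (Theorem 3). Section 8 shows the limits of these results.

## 2. Formal Definitions

Each variable $v$ has a finite frame $\Xi_v$ with at least two values. We put $\Xi_S=\prod_{v\in S}\Xi_v$, so $\Xi_\emptyset$ is a single point. The projection of a set $F$ onto the variables $S$ is $F^{\downarrow S}$. For $F\subseteq\Xi_S$ and $G\subseteq\Xi_T$, the *join* is
$$F\bowtie G=\{x\in\Xi_{S\cup T}:x_S\in F,\ x_T\in G\}.$$

**Definition 1.** A *signed mass function* on $\Xi_S$ is a real function $m$ on its non-empty subsets. It is a *mass function* if it is non-negative with sum 1. In that case the sets of positive mass are *focal*, and $m$ is *non-dogmatic* if $m(\Xi_S)>0$ and *vacuous* if $m(\Xi_S)=1$.

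Commonality, marginalization and combination are given, on non-empty sets, by
$$Q(A)=\sum_{F\supseteq A}m(F),\qquad m^{\downarrow T}(A)=\sum_{F^{\downarrow T}=A}m(F),\qquad (m_1\oplus m_2)(A)=\sum_{F\bowtie G=A}m_1(F)m_2(G).$$
The function $Q$ determines $m$, and combination multiplies commonalities. We omit Dempster's normalizing constant, which equals 1 in all networks below. For signed $m_1$ on $\Xi_S$ and $m_2$ on $\Xi_T$, the distributive law of Shenoy and Shafer [2] holds by bilinearity:
$$(m_1\oplus m_2)^{\downarrow S}=m_1\oplus m_2^{\downarrow S\cap T}.\tag{1}$$

**Definition 2.** Let $v\notin P$. The *domain* of $\gamma\subseteq\Xi_{P\cup\{v\}}$ is $\operatorname{dom}\gamma=\gamma^{\downarrow P}$. A *rule* is a set with domain $\Xi_P$, and the *vacuous rule* is $\Xi_{P\cup\{v\}}$. A *conditional* for $v$ given $P$ is a signed mass function $k$ on $\Xi_{P\cup\{v\}}$ whose marginal on $P$ is vacuous:
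$$\sum_{\operatorname{dom}\gamma=C}k(\gamma)=\begin{cases}1,&C=\Xi_P,\\0,&\text{otherwise.}\end{cases}\tag{2}$$
It is *proper* if $k\ge0$.

A rule assigns a non-empty set of values of $v$ to every configuration of $P$. By (2), a proper conditional is the law of a random rule.

Let $m$ be a mass function with $m^{\downarrow P}$ non-dogmatic. Division of commonalities gives a unique $k$ with $m^{\downarrow P\cup\{v\}}=m^{\downarrow P}\oplus k$, and (1) shows that it satisfies (2). Up to a positive factor, this is the conditional of [1]. For a rule $\gamma$ we have
$$m^{\downarrow P\cup\{v\}}(\gamma)=m^{\downarrow P}(\Xi_P)\,k(\gamma).\tag{3}$$
Thus $k$ is non-negative on rules, and it is proper exactly when it vanishes on all other sets.

**Definition 3.** Let $J,K,L$ be disjoint and $m^{\downarrow L}$ non-dogmatic. Then $J$ and $K$ are *independent given* $L$ if
$$Q^{\downarrow J\cup K\cup L}=Q^{\downarrow J\cup L}\,Q^{\downarrow K\cup L}\big/\,Q^{\downarrow L},$$
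where the commonalities of the four marginals are evaluated at projections of the same set.

## 3. Conditionals and Their Signs in the Literature

### 3.1 Conditionals obtained by division

Definition 3 is the independence of Studený [3], Shenoy [4] and Kłopotek [1]. It is known to allow improper conditionals. An example of Studený, reported in [5], shows that two consistent marginals need not have a conditionally independent joint extension. Kłopotek [6] gives a chain whose conditionals combine to a belief function on three nodes but not on four.

### 3.2 Conditionals assumed to be proper

Cano, Delgado and Moral [7] make properness part of the definition of a network. Kłopotek [8] observes that this excludes some factorizable belief functions. Jiroušek, Kratochvíl and Shenoy [9] show that directed models with proper conditionals are strictly less general than compositional models.

### 3.3 The question left open

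Kłopotek and Wierzchoń [10] ask which belief functions possess proper conditionals, and develop approximations for those which do not. I know of no earlier result that derives properness from the independences and the focal sets.

Two ingredients below are older. Independence is known to force focal sets to be joins [5]. Joins of rules along a dag are the directed constraint networks of Dechter and Pearl [11], and Lemma 3 is the familiar step of directional constraint propagation.

## 4. Independence and Its Implications for the Conditional

Fix a mass function $m$ on $\Xi_U$, a set $P\subseteq U$ with $m^{\downarrow P}$ non-dogmatic, and a variable $v\notin U$. Call a conditional $k$ for $v$ given $P$ *admissible* if $m\oplus k\ge0$.

By (1), $m\oplus k$ has the marginals $m$ and $m^{\downarrow P}\oplus k$. So admissible conditionals correspond one-to-one to extensions of $m$ in which $v$ is independent of $U-P$ given $P$. Every proper conditional is admissible. We ask when there are no others.

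**Definition 4.** A non-empty set $C\subseteq\Xi_P$ is

- *free* if $G\bowtie C$ is focal for every focal $G$ with $C\subseteq G^{\downarrow P}$;
- *stable* if $G\bowtie C$ is focal or empty for every focal $G$.

Stable sets are free, and $\Xi_P$ is stable. Put
$$\mathcal E=\{G\bowtie\gamma: G\text{ focal for }m,\ \gamma\text{ a rule}\}.$$
For arbitrary $G$ and $\gamma$ we have $(G\bowtie\gamma)^{\downarrow U}=G\bowtie\operatorname{dom}\gamma$, and
$$G\bowtie\operatorname{dom}\gamma\ \text{ focal}\quad\Longrightarrow\quad G\bowtie\gamma\in\mathcal E.\tag{4}$$
Indeed, extend $\gamma$ outside its domain to a rule $\gamma'$. Then $G\bowtie\gamma=(G\bowtie\operatorname{dom}\gamma)\bowtie\gamma'$.

If $k$ is admissible, each focal set of $m\oplus k$ is a join which projects onto a focal set of $m$. So $m\oplus k$ vanishes outside $\mathcal E$.

**Lemma 1.** Let $h$ be a signed mass function on $\Xi_{P\cup\{v\}}$ such that $m\oplus h$ vanishes outside $\mathcal E$. Then every inclusion-maximal member of $\{\operatorname{dom}\gamma:h(\gamma)\ne0\}$ is free.

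*Proof.* Let $h(\gamma)\neq0$, with $C=\operatorname{dom}\gamma$ maximal. Let $G_0$ be focal with $C\subseteq G_0^{\downarrow P}$. Put $F=G_0\bowtie C$ and $E=F\bowtie\gamma$. Since $F^{\downarrow P}=C$, the projections of $E$ onto $U$ and $P\cup\{v\}$ are $F$ and $\gamma$.

Suppose that $G\bowtie\delta=E$ and $h(\delta)\ne0$. Then $G^{\downarrow P}\cap\operatorname{dom}\delta=C$. Maximality gives $\operatorname{dom}\delta=C\subseteq G^{\downarrow P}$. Projecting $E$, we get $\delta=\gamma$ and $G\bowtie C=F$. Conversely, $G\bowtie C=F$ implies $G\bowtie\gamma=E$. Hence
$$(m\oplus h)(E)=h(\gamma)\sum_{G\bowtie C=F}m(G).$$
The sum is at least $m(G_0)>0$. So $E\in\mathcal E$, and $F=E^{\downarrow U}$ is focal. ∎

**Theorem 1.** Let $m^{\downarrow P}$ be non-dogmatic.

(a) An admissible conditional is determined by its values on the sets with free domain.

(b) If every free set is stable, an admissible conditional vanishes on all sets whose domain is not free.

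(c) Every admissible conditional is proper if and only if $\Xi_P$ is the only free set. If there is another free set, then there is an improper admissible $k$ for which all members of $\mathcal E$ are focal in $m\oplus k$.

*Proof.* (a) If two admissible conditionals agree on free domains, their difference is zero by Lemma 1.

(b) Write an admissible $k$ as $k'+h$, where $k'$ is its restriction to the sets with free domain. These domains are stable, so $m\oplus k'$ vanishes outside $\mathcal E$ by (4). Then so does $m\oplus h$, and Lemma 1 gives $h=0$.

(c) If $\Xi_P$ is the only free set, use (b) and (3).

Now let $C\ne\Xi_P$ be free. Call two values of $v$ 0 and 1. For each map $g:C\to\{0,1\}$, put
$$h(\text{graph of }g)=(-1)^{\sum_{c\in C}g(c)},$$
and let $h$ vanish elsewhere. Consider the contribution of a focal set $G$ to $m\oplus h$. If $C\subseteq G^{\downarrow P}$, it lies in $\mathcal E$, by freeness and (4). Otherwise choose $c\in C-G^{\downarrow P}$. Changing $g(c)$ reverses the sign and leaves the join with $G$ unchanged, so the contribution is zero. Thus $m\oplus h$ vanishes outside $\mathcal E$.

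Let $k_0$ be a proper conditional that is positive on all rules. Then $m\oplus k_0$ is positive on $\mathcal E$. The values of $h$ sum to zero, so $k=k_0+\varepsilon h$ is a conditional. For small $\varepsilon>0$, the function $m\oplus k$ is positive on $\mathcal E$ and zero elsewhere. As $k_0$ vanishes on sets with domain $C$, the conditional $k$ has negative masses. ∎

The answer depends only on which sets are focal. For instance, if $\Xi_U$ is the only focal set of the form $\Xi_U\bowtie C$, then every conditionally independent extension has a proper conditional.

## 5. Networks of Full Support: Definition and Properties

Let $D$ be a dag on $V$, with a fixed order in which parents precede children. Write $\pi(v)$ for the parents of $v$ and $\operatorname{fa}(v)=\pi(v)\cup\{v\}$. A set of nodes is *ancestral* if it contains the parents of its members.

The DS theory allows a root to carry no prior belief. We therefore let some roots of $D$ be designated as *inputs*. The setting of [1] is the case without inputs.

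**Definition 5.** A *network* on $D$ is a non-dogmatic mass function
$$m=\bigoplus_{v\in V}k_v,$$
where $k_v$ is a conditional for $v$ given $\pi(v)$, vacuous if $v$ is an input. A *$D$-relation* is a join of rules $\gamma_v\subseteq\Xi_{\operatorname{fa}(v)}$, one for each node, with the vacuous rule at every input.

No sign condition is imposed on the $k_v$. Let $S$ be ancestral. Removing terminal nodes one at a time and using (1), we obtain $m^{\downarrow S}=\bigoplus_{v\in S}k_v$. Likewise, a $D$-relation projects onto the join of its rules at the nodes of $S$. We call such a join a $D$-relation *on* $S$.

In particular, let $U$ be the set of nodes preceding $v$. Then $k_v$ is admissible for $m^{\downarrow U}$, and it is the conditional of $m$ described in Section 2. So these networks are the non-dogmatic networks of [1].

**Lemma 2.** Every focal set of a network on $D$ is a $D$-relation.

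*Proof.* By Section 4, a focal set of $m^{\downarrow U}\oplus k_v$ is the join of a focal set of $m^{\downarrow U}$ with a rule. At an input the rule is vacuous. Use induction along the order. ∎

**Definition 6.** A network has *full support* if every $D$-relation is focal.

This is the counterpart of strict positivity for a Bayesian network: a mass is zero only if the dag requires it. The property passes to marginals on ancestral sets. Proper conditionals that are positive on all rules, at all nodes other than inputs, give examples.

Full support also secures the hypothesis of the recovery algorithm in [1].

**Proposition 1.** In a network of full support, every conditional independence is a d-separation of $D$. Together with the soundness of d-separation [1], this gives Principle III of [1].

*Proof.* We use the construction of Geiger and Pearl [12]. Suppose a trail from $a\in J$ to $b\in K$ is active given $L$. They show that it can be chosen, together with directed paths from its head-to-head nodes to $L$, so that the whole forms a tree. These paths are disjoint and meet the trail only at their starting nodes.

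Call two values of each frame 0 and 1, and read every value other than 0 as the bit 1. If a node has parents in the tree, let its value be the sum modulo 2 of their bits. Give all other nodes the vacuous rule. The resulting $D$-relation $F$ contains the zero point. It also contains the point equal to 1 at the trail nodes which are not head-to-head, and 0 elsewhere. Both points vanish on $L$. But in any point of $F$ that vanishes on $L$, the bits at $a$ and $b$ agree.

So the focal set $F^{\downarrow J\cup K\cup L}$ is not a join of sets on $J\cup L$ and $K\cup L$, as Definition 3 would require. ∎

## 6. A Principle for Reading Signs from the dag

**Definition 7.** A parent $t$ of $u$ is *principal* if $\pi(u)\subseteq\operatorname{fa}(t)$. A node has at most one principal parent. Start at $u$ and pass to principal parents for as long as possible. The nodes visited, including $u$ but omitting any input, form the *stem* of $u$.

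An edge $u\to v$ is *anchored* if every node on the stem of $u$ has a parent outside $\pi(v)$.

The stem of an input is empty, so edges leaving an input are anchored.

**Theorem 2 (the anchoring principle).** Let $D$ be any dag and $v$ any node. The conditional $k_v$ is proper in every network of full support on $D$ if and only if every edge into $v$ is anchored.

Fix $v$, put $P=\pi(v)$, and let $U$ be the set of nodes preceding $v$. From now on, "free" and "stable" refer to the family of all $D$-relations on $U$. The first lemma moves a constraint up a stem.

**Lemma 3.** Let $G$ be a $D$-relation on $U$, let $t$ lie on the stem of $u\in U$, and let $E\subseteq\Xi_{\operatorname{fa}(u)}$. Then $G\bowtie E=G'\bowtie E'$ for some $D$-relation $G'$ on $U$ and some $E'\subseteq\Xi_{\pi(t)}$.

*Proof.* Let $\gamma_u$ be the rule of $G$ at $u$, and put $E'=\operatorname{dom}(\gamma_u\cap E)$. Replace $\gamma_u$ by the rule which equals $\gamma_u\cap E$ over $E'$ and allows every value elsewhere. This proves the case $t=u$. If $u_1$ is the next node of the stem, then $\pi(u)\subseteq\operatorname{fa}(u_1)$. So $E'$ can be regarded as a constraint on $\operatorname{fa}(u_1)$, and the step can be repeated. ∎

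Say that a $D$-relation $B$ *constrains* the node $t$ if $B^{\downarrow\operatorname{fa}(t)}\ne B^{\downarrow\pi(t)}\times\Xi_t$. Inputs are never constrained. If $t$ is not constrained, its rule allows every value on all parent configurations permitted by the earlier rules. It can then be replaced by the vacuous rule without changing $B$. A $D$-relation of the form $\Xi_U\bowtie C$ with $C\subseteq\Xi_P$ constrains only nodes of $P$.

**Lemma 4.** Let $C\subseteq\Xi_P$ be such that $B=\Xi_U\bowtie C$ is a $D$-relation on $U$. Suppose that $B$ constrains $u$ but no proper ancestor of $u$, and that $u\to v$ is anchored. Then $C$ is not free.

*Proof.* Since $B$ constrains $u$, we can name two values 0 and 1 in each frame so that no $x\in B$ has $x_{\operatorname{fa}(u)}=0$. Here $x_S=0$ means that all coordinates in $S$ are 0.

Let $u=u_0,\dots,u_j$ be the stem. Let $G$ be the $D$-relation on $U$ whose rule at each $u_i$ is
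$$x_{\pi(u_i)}=0\ \Longrightarrow\ x_{u_i}=0,$$
and whose other rules are vacuous. We claim that
$$G\bowtie C=\{x\in B: x_{\pi(u_i)}\ne0\text{ for }i=0,\dots,j\}.\tag{5}$$
Points on the right satisfy all rules of $G$. Conversely, let $x\in G$ and $x_{\pi(u_i)}=0$. Then $x_{\operatorname{fa}(u_i)}=0$, and hence $x_{\pi(u_{i-1})}=0$ if $i>0$. Descending the stem, we reach $x_{\operatorname{fa}(u)}=0$, so $x\notin B$. This proves (5).

Extend any $c\in C$ by ones on $U-P$. Each $\pi(u_i)$ has a member outside $P$, so the resulting point belongs to (5). Therefore $C\subseteq G^{\downarrow P}$. It remains to show that $G\bowtie C$ is not a $D$-relation.

Let $S$ be the set of proper ancestors of $u_j$, and let $T=\pi(u_j)$, which is non-empty. Then
$$(G\bowtie C)^{\downarrow S}=N:=\{y\in\Xi_S:y_T\ne0\}.$$
The inclusion in $N$ follows from (5). For the converse, extend $y\in N$ by ones to the set $A$ of proper ancestors of $u$. No node of $A$ is constrained, so $B^{\downarrow A}=\Xi_A$, and we can extend further to a point of $B$. This point has value 1 at $u_{i+1}\in\pi(u_i)$ for every $i<j$. Hence it belongs to (5).

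Let $t$ be the last node of $T$. It is also the last node of $S$. Setting $y_t=1$ shows that $N^{\downarrow S-\{t\}}=\Xi_{S-\{t\}}$. If $G\bowtie C$ were a $D$-relation, we would thus have $N=\Xi_{S-\{t\}}\bowtie\gamma_t$, where $\gamma_t$ is its rule at $t$. Membership in $N$ depends on each coordinate in $T$, so $T\subseteq\operatorname{fa}(t)$. Also $N\ne\Xi_S$, so $t$ is not an input. Then $t$ would continue the stem beyond $u_j$, a contradiction. ∎

*Proof of Theorem 2.* Suppose all edges into $v$ are anchored and $C\ne\Xi_P$ is free. Taking $G=\Xi_U$ in Definition 4 shows that $B=\Xi_U\bowtie C$ is a $D$-relation. As $B\neq\Xi_U$, it constrains some node. The first such node lies in $P$, and Lemma 4 gives a contradiction. So $\Xi_P$ is the only free set, and $k_v$ is proper by Theorem 1(c).

Suppose now that $u\to v$ is not anchored. Then some $t$ on the stem of $u$ has $\pi(t)\subseteq P$, and $u\notin\pi(t)$ by acyclicity. Fix a value 0 of $u$ and put $C=\{x\in\Xi_P:x_u=0\}$. Let $G$ be a $D$-relation on $U$ with $C\subseteq G^{\downarrow P}$. Lemma 3 gives $G\bowtie C=G'\bowtie E'$ with $E'\subseteq\Xi_{\pi(t)}$. The set $G\bowtie C$ projects onto $C$, and hence onto all of $\Xi_{\pi(t)}$. So $E'=\Xi_{\pi(t)}$ and $G\bowtie C=G'$.

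Thus $C$ is free. At every node other than $v$ and the inputs, choose a proper conditional that is positive on all rules. At $v$ choose the improper conditional of Theorem 1(c). The result is a network of full support. ∎

When all edges are anchored, full support can be replaced by a condition on the local tables.

**Corollary 1.** Call a network *locally positive* if, for each $v$ other than an input, every rule is focal in $m^{\downarrow\operatorname{fa}(v)}$. The following are equivalent.

1. Every edge of $D$ is anchored.
2. Every locally positive network on $D$ is the law of the join of independent random rules, one at each node.

The laws of these rules are unique and are given by (3).

*Proof.* Assume 1. By (3), each $k_v$ outside the inputs is positive on all rules. If the conditionals before $v$ are proper, then $m^{\downarrow U}$ has full support. The first half of the proof of Theorem 2 uses nothing more, so $k_v$ is proper. Statement 2 follows by induction.

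In any representation as in 2, the laws of the rules are the conditionals of $m$. This gives uniqueness. Networks of full support are locally positive, so Theorem 2 also shows that 2 implies 1. ∎

Call an edge a *shortcut* if a longer directed path has the same ends. Polytrees, grids and layered dags (with edges only from one layer to the next) have no shortcuts. In a dag without shortcuts, a node has a principal parent only if it has exactly one parent, and no proper ancestor of a parent of $v$ lies in $\pi(v)$. Definition 7 therefore gives the following.

**Corollary 2.** Let $D$ have no shortcuts. The conditional at $v$ is proper in all networks of full support if and only if each parent of $v$ is, or descends from, an input or a node with at least two parents. If all roots are inputs, both statements of Corollary 1 hold.

Without inputs and shortcuts, the anchored edges are exactly those to which the orientation rule II$^c$ of [1] applies. For example, consider a network of full support on a grid with edges pointing right and down. However large the grid, negative masses are confined to the first two rows and columns.

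With shortcuts the criterion is finer than orientation. Let $p$ have two non-adjacent parents, and add $p\to w\to u\to v$ and $p\to v$. Rule II$^c$ applies to $u\to v$, but this edge is not anchored, because $\pi(w)\subseteq\pi(v)$.

## 7. Fitting and Testing a dag on Data

If $k_v$ is proper and $F$ is a $D$-relation on $U\cup\{v\}$, then
$$m^{\downarrow U\cup\{v\}}(F)=m^{\downarrow U}(F^{\downarrow U})\sum_{\gamma\,\bowtie\,F^{\downarrow P}=F^{\downarrow\operatorname{fa}(v)}}k_v(\gamma).$$
So, in the situation of Corollary 1, cases can be generated node by node. The log-likelihood of a sample is then a sum of concave functions, one for each node.

We now allow edges which are not anchored. Call a node *initial* if its stem ends in a root, and let $V_0$ be the set of initial nodes. For $t\in V_0$, the set $\operatorname{fa}(t)$ is a clique contained in $V_0$. This follows by induction along the stem, since $\pi(t)\subseteq\operatorname{fa}(t')$ for the principal parent $t'$.

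**Definition 8.** A dag is *plain* if, for every edge $u\to v$ with $u\notin V_0$, no proper ancestor of $u$ is a parent of $v$. Let $\mathcal C_v$ be the family of non-empty sets obtained by joining $\Xi_{\pi(v)}$ with relations on cliques contained in $\pi(v)\cap V_0$.

Dags without shortcuts are plain. For them, $\mathcal C_v$ consists of the non-empty boxes $\prod_{u\in\pi(v)}C_u$ with $C_u=\Xi_u$ for $u\notin V_0$. Decomposable dags, meaning those without inputs in which every parent set is a clique, are also plain, since all their nodes are initial.

**Theorem 3.** Let $D$ be plain. Let $\mathcal K$ be the affine space of systems of conditionals, vacuous at inputs, such that $k_v(\gamma)=0$ unless $\operatorname{dom}\gamma\in\mathcal C_v$. The conditionals of the networks of full support fill a non-empty open subset of $\mathcal K$. These networks form a smooth submanifold of the simplex of mass functions on $D$-relations, of dimension
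$$d=\sum_{v\text{ not an input}}\ \sum_{C\in\mathcal C_v}\bigl(r_v^{|C|}-1\bigr),\qquad r_v=2^{|\Xi_v|}-1.$$

*Proof.* A clique in $P\cap V_0$ lies in $\operatorname{fa}(t)$ for its last node $t$. By Lemma 3, a constraint on it can be moved up the stem of $t$ until it becomes a subset of $\Xi_\emptyset$. So joining a $D$-relation with this constraint gives a $D$-relation or the empty set. Hence all members of $\mathcal C_v$ are stable.

Conversely, let $C$ be free, so that $B=\Xi_U\bowtie C$ is a $D$-relation. Let $u\in P-V_0$. Its proper ancestors lie outside $P$, so $B$ constrains none of them. Its stem contains no root, so $u\to v$ is anchored. By Lemma 4, $B$ does not constrain $u$.

Thus all rules of $B$ outside $V_0$ may be taken vacuous, and $B$ is the join of $\Xi_U$ with the sets $B^{\downarrow\operatorname{fa}(t)}$ for $t\in V_0\cap U$. Each of these restricts only the clique $\operatorname{fa}(t)\cap P$. Therefore $C\in\mathcal C_v$. Theorem 1(b) now puts the conditionals of every network of full support in $\mathcal K$.

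For any system in $\mathcal K$, stability and (4) show by induction that $\bigoplus_vk_v$ vanishes outside the $D$-relations. Its total mass is 1 by (1). So it is a network of full support exactly when its values on all $D$-relations are positive. This is an open condition, and it has solutions.

The map from conditionals to networks is polynomial. Division of commonalities gives a left inverse which is smooth on the whole open simplex, so the map is an embedding. Finally, there are $r_v^{|C|}$ sets with domain $C$, subject to the single equation (2). ∎

For example, a conditional for a binary node with two binary parents has 240 free entries under (2). In a dag without shortcuts, independence and full support leave 120 if both parents are initial, and 80 if neither is.

Wilks' theorem [13, Chapter 16] applies to a multinomial null model which is a smooth submanifold of the open simplex. At each point of that model, the likelihood ratio statistic tends to a $\chi^2$ law whose number of degrees of freedom is the codimension. We obtain:

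**Corollary 3.** Let $D$ be plain, with $\ell$ different $D$-relations. Let cases be drawn independently from a network of full support on $D$. The likelihood ratio statistic for this model, against all mass functions on $D$-relations, is asymptotically $\chi^2$ with $\ell-1-d$ degrees of freedom.

For $X\leftarrow Z\to Y$ without inputs, this number is $\sum_{\emptyset\ne C\subseteq\Xi_Z}(r_X^{|C|}-1)(r_Y^{|C|}-1)$. For binary variables it equals 72.

## 8. When the Assumptions Fail

Theorem 2 needs focal sets which express relations between variables. Under the composite measurement of [1], only boxes are focal. If all boxes are focal, then every box in $\Xi_P$ is stable, and Theorem 1(c) allows improper conditionals for every non-empty $P$. The examples of [6] belong to this setting.

The restriction on the dag in Theorem 3 cannot be dropped either.

**Proposition 2.** Let $D$ have an input $s$, a node $z$ with parent $s$, and nodes $a,b$ each with parents $s,z$. Let all frames be $\{0,1\}$. Near any network of full support with proper conditionals, the networks of full support do not form a $C^1$ submanifold.

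*Proof.* Let $R$ be a random set whose law is a network of full support. For $B\subseteq\{0,1\}$ put $C_B=\{(0,0)\}\cup(\{1\}\times B)$, and let $\Omega_B$ be the event $C_B\subseteq R^{\downarrow\{s,z\}}$. Let $f_a(B)$ be the sum of $k_a(\gamma)$ over the sets $\gamma\ni(0,0,0)$ with $\operatorname{dom}\gamma\supseteq C_B$. Define $f_b$ likewise.

Expand $k_z\oplus k_a\oplus k_b$ and use (2). This shows that, given $\Omega_B$, the events $(0,0,0)\in R^{\downarrow\operatorname{fa}(a)}$ and $(0,0,0)\in R^{\downarrow\operatorname{fa}(b)}$ are independent, with probabilities $f_a(B)$ and $f_b(B)$.

Since $s$ is an input, $\Omega_\emptyset=\Omega_{\{0\}}\cup\Omega_{\{1\}}$. Put $\mu(B)=(-1)^{|B|+1}\Pr(\Omega_B\mid\Omega_\emptyset)$. With sums over the three non-empty sets $B$, inclusion-exclusion gives $\sum\mu=1$ and
$$\sum\mu f_af_b-\Bigl(\sum\mu f_a\Bigr)\Bigl(\sum\mu f_b\Bigr)=0.\tag{6}$$
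The left side is unchanged if a constant is added to $f_a$ or $f_b$.

Start from a network with proper conditionals, where $f_a$ and $f_b$ are constant. In $m^{\downarrow\operatorname{fa}(a)}$ move mass $\tau$ from $C_{\{0\}}\times\{1\}$ to $C_{\{0\}}\times\{0\}$, and combine the result with the unchanged $k_b$. For small $|\tau|$ this is a curve of networks of full support. Among the quantities in (6), only $f_a(\{0\})$ changes. It changes by $c\tau$, where $c=1/\Pr(\Omega_{\{0\}})$. There is a similar curve for $b$.

A $C^1$ submanifold would contain a curve whose velocity is the sum of these two velocities. Along it, the left side of (6) would be
$$c^2\tau^2\mu(\{0\})\bigl(1-\mu(\{0\})\bigr)+o(\tau^2).$$
Full support gives $0<\mu(\{0\})<1$, which contradicts (6). ∎

## 9. Summary and Outlook

DS belief networks have been defined both by independence, at the price of negative masses, and by proper conditionals, at the price of generality. For networks of full support we have determined, on every dag and at every node, when the first definition implies the second. If all edges are anchored, the independences recovered in [1] already imply a unique system of independent random mechanisms. For plain dags we have also found the equality constraints on the conditionals and the exact number of parameters.

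Two questions remain open. One is the counterpart of Theorem 1 for dogmatic marginals, where conditionals are not unique. The other is the dimension and singular locus of the model for dags which are not plain.

## References

[1] M. A. Kłopotek. Dempsterian-Shaferian belief network from data. arXiv:1806.02373.

[2] P. P. Shenoy, G. Shafer. Axioms for probability and belief-function propagation. *Uncertainty in Artificial Intelligence 4*, North-Holland, 1990, 169–198.

[3] M. Studený. Formal properties of conditional independence in different calculi of AI. *ECSQARU 1993*, LNCS 747, 341–348.

[4] P. P. Shenoy. Conditional independence in valuation-based systems. *Int. J. Approximate Reasoning* 10 (1994), 203–234.

[5] B. Ben Yaghlane, P. Smets, K. Mellouli. Belief function independence: II. The conditional case. *Int. J. Approximate Reasoning* 31 (2002), 31–75.

[6] M. A. Kłopotek. Non-destructive sample generation from conditional belief functions. arXiv:2005.11963.

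[7] J. Cano, M. Delgado, S. Moral. An axiomatic framework for propagating uncertainty in directed acyclic networks. *Int. J. Approximate Reasoning* 8 (1993), 253–280.

[8] M. A. Kłopotek. Independence, conditionality and structure of Dempster-Shafer belief functions. arXiv:1707.03872.

[9] R. Jiroušek, V. Kratochvíl, P. P. Shenoy. On the relationship between graphical and compositional models for the Dempster-Shafer theory of belief functions. *ISIPTA 2023*, PMLR 215, 259–269.

[10] M. A. Kłopotek, S. T. Wierzchoń. On marginally correct approximations of Dempster-Shafer belief functions from data. arXiv:1812.02942.

[11] R. Dechter, J. Pearl. Directed constraint networks: a relational framework for causal modeling. *IJCAI 1991*, 1164–1170.

[12] D. Geiger, J. Pearl. On the logic of causal models. *Uncertainty in Artificial Intelligence 4*, North-Holland, 1990, 3–14.

[13] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
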